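# Multi-Layer Sparse Coding Below the Sparsity of Every Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in the multi-layer sparse model is sparse at every layer, and these constraints together should make it easier to recover than any one of them does. Convex pursuit meets a known obstacle here: for orthogonal layers and Gaussian measurements, adding the $\ell_1$ norms of the layers is essentially no better than using the best one. We remove this obstacle by rescaling every neuron with an independent heavy-tailed weight. For all dictionaries and every depth, Basis Pursuit on the rescaled model stably recovers all representations from $O((d+\log M)\log^4M)$ measurements, where $M$ is the number of neurons and $d$ is a covering entropy of the model. Conversely, any method with a stable entrywise guarantee needs about $d/\log M$ measurements, and we attain that guarantee in polynomial time with $\widetilde O(d^2)$. For two layers joined by a dense incoherent dictionary, $d$ is at most the sparsity of one layer times the density of the other, up to logarithms. The gain can be exponential. In an explicit model of width $m$, polylogarithmically many measurements suffice, while the usual multi-layer Basis Pursuit needs $\sqrt m$ for every measurement matrix.

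## 1. Introduction

Sparse models describe a signal by a few atoms of a dictionary, and the cost of recovering it is proportional to their number, up to logarithms. The Multi-Layer Sparse Coding (ML-SC) model repeats this description, so that each sparse representation has a sparse representation of its own. It was introduced in convolutional form in [2, 3], where the forward pass of a neural network appears as one of its pursuit algorithms.

Aberdam, Sulam and Elad [1] observed that the zeros of the intermediate layers act as analysis constraints on the deepest one. If that layer has $s_k$ non-zeros and the constraints have rank $r$, only $s_k-r$ degrees of freedom remain. An oracle that knows all supports has an error proportional to this number. This raises a basic question: how much can a polynomial-time pursuit, with no oracle, gain by using all layers together?

Earlier results suggest that the gain is small. The count $s_k-r$ does not govern stable recovery in general, since an analysis model made of one-dimensional subspaces can require linearly many measurements [7]. The Holistic Pursuit of [1] starts from a single-layer estimate, and its guarantee needs that estimate to be accurate already. The convex alternative [4] adds the $\ell_1$ norms of the layers, and such sums are subject to the lower bounds of Oymak, Jalali, Fazel, Eldar and Hassibi [6].

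We show that the gain can be exponential, and we give one convex pursuit that applies to every model. The key observation is that the model has a symmetry which its relaxation lacks. Multiplying each neuron by its own positive number changes no support, but it changes the geometry of the $\ell_1$ problem. With random heavy-tailed multipliers, the sparsity in the usual recovery analysis is replaced by an *effective dimension* $d$, which can be far smaller than the sparsity of every layer.

We then show that $d$ is also a lower bound. If any method, however slow, stably estimates every neuron from $n^*$ measurements, our convex program recovers the representations stably in $\ell_1$ from $\widetilde O(n^*)$ measurements. A polynomial-time correction gives the same entrywise guarantee from $\widetilde O((n^*)^2)$.

For two layers and a dense incoherent dictionary, the result becomes a product law: $\widetilde O(s_1s_2/m_1)$ measurements suffice. For the Walsh–Hadamard dictionary this is tight up to logarithms, and it separates two layers exponentially from one.

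Section 2 reviews the model and earlier pursuits. Section 3 introduces the effective dimension, and Section 4 presents the pursuit and the main theorem. Section 5 studies optimality, Section 6 proves the separation, and Section 7 concludes. The longer proofs are in the appendices.

### 1.1. Notations

The entries of a vector $u$ are $u(a)$, and $u^S$ agrees with $u$ on $S$ and vanishes elsewhere. The letters $C,c,c'$ denote positive absolute constants. The notation $\widetilde O(x)$ means $(1+x)$ times a fixed power of $\log M$. We regard linear and second-order cone programs as solvable in polynomial time.

## 2. The Multi-Layer Sparse Coding Model

### 2.1. Model Definitions

Fix dictionaries $D_i\in\mathbb R^{m_{i-1}\times m_i}$ and sparsity levels $1\le s_i\le m_i$, for $i=1,\dots,k$. An ML-SC signal is $x=D_1\gamma_1$, where $\gamma_{i-1}=D_i\gamma_i$ for $i\ge2$ and $\|\gamma_i\|_0\le s_i$ for all $i$.

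We stack the layers into $\gamma=(\gamma_1,\dots,\gamma_k)\in\mathbb R^M$, where $M=\sum_im_i\ge2$, and call the coordinates *neurons*. A set of neurons is *admissible* if it has at most $s_i$ elements in layer $i$. Define
$$\mathcal C=\{\gamma:\gamma_{i-1}=D_i\gamma_i\text{ for }2\le i\le k\},\qquad \operatorname{tail}(\gamma)=\min_{S\text{ admissible}}\|\gamma^{S^c}\|_1 .$$
The exact representations form the set $\mathcal M=\{\gamma\in\mathcal C:\operatorname{tail}(\gamma)=0\}$.

Multiplying a dictionary by a positive number changes the relative weights of the layers. Our general results hold for every such scaling.

A *measurement* is a linear functional of $\gamma$, or equivalently of $\gamma_k$. If $D_2\cdots D_k$ has full column rank, choosing $n$ measurements is the same as choosing a first dictionary $D_1$ with $n$ rows. If $D_1\cdots D_k$ has full column rank, as in the experiments of [1], it is the same as compressing the signal $x$. Corollary 4.3 treats models whose deeper layers cannot be measured.

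### 2.2. Earlier Pursuits

The layered [2] and projection [3] pursuits solve single-layer problems. Multi-layer Basis Pursuit [4], in its constrained form, solves
$$\min_{z\in\mathcal C}\ \sum_i\lambda_i\|z_i\|_1\quad\text{subject to agreement with the measurements.}\tag{2.1}$$
For a class of signals sparse in both time and frequency, Oymak and Hassibi [5] showed that this program succeeds with $O(\max(s_1,s_2)\log\log m)$ measurements. The results of [6] explain why it cannot go substantially below the smaller sparsity with Gaussian measurements. Bounds for general analysis operators and Gaussian measurements appear in [8].

Sampling theorems for unions of subspaces [9] allow fewer measurements, but do not supply an efficient decoder. For matrices that are row-sparse and of low rank, Bahmani and Romberg [10] avoided the barrier of [6] by nesting two measurement operators. Their construction uses the product structure of that problem, whereas ours assumes no structure.

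## 3. The Effective Dimension

Put $\omega(a)=ks_i$ for a neuron $a$ in layer $i$, and let
$$\|h\|_{\mathbf s}=\max_a\omega(a)|h(a)|,\qquad \mathcal K=\{h\in\mathcal C:\|h\|_1\le1\}.$$
Every admissible $S$ satisfies $\sum_{a\in S}1/\omega(a)\le1$, and therefore
$$\|h^S\|_1\le\|h\|_{\mathbf s}.\tag{3.1}$$

**Definition 3.1.** Let $\delta=1/120$. The *effective dimension* $d$ is the logarithm of the least number of closed $\|\cdot\|_{\mathbf s}$-balls of radius $\delta$, centred anywhere in $\mathbb R^M$, that cover $\mathcal K$. We also set $\kappa=\max_{h\in\mathcal K}\|h\|_{\mathbf s}$.

Thus $d$ measures how many activation patterns can be told apart at the scale of a typical non-zero entry. The number $\kappa$ is a coherence of the whole model, and can be computed by $M$ linear programs.

**Proposition 3.2.** *Every ML-SC model has the following properties.*

1. *For each admissible $S$, the vectors of $\mathcal C$ supported in $S$ form a subspace of dimension at most $d/4$. In the notation of [1], $s_k-r\le d/4$.*
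2. *$d\le120\,k\max_is_i\cdot\log(2M+1)$.*
3. *$d\le C\kappa^2\log^2M$.*

The proof is in Appendix A. The last bound shows how dense dictionaries make $d$ small.

**Corollary 3.3 (Product law).** *Let $k=2$ and $D_2=\sqrt{s_2/s_1}\,U$. Suppose that $U$ has unit columns, entries of magnitude at most $\alpha/\sqrt{m_1}$, and mutual coherence $\mu(U)\le1/s_2$. Then*
$$d\le C\Big(1+\alpha^2\,\frac{s_1s_2}{m_1}\Big)\log^2M .$$

*Proof.* Put $\zeta=\alpha\sqrt{s_1s_2/m_1}$. Every $h\in\mathcal C$ satisfies
$$h_1=\sqrt{s_2/s_1}\,Uh_2,\qquad h_2=\sqrt{s_1/s_2}\,U^Th_1+(I-U^TU)h_2 .$$
Hence $s_1\|h_1\|_\infty\le\zeta\|h_2\|_1$ and $s_2\|h_2\|_\infty\le\zeta\|h_1\|_1+\|h_2\|_1$. So $\kappa\le2\max(\zeta,1)$, and Proposition 3.2 applies. ∎

The effective dimension also gives a counterpart of the oracle bound of [1]. It needs neither known supports nor a lower bound on the non-zero entries.

**Theorem 3.4 (Denoising).** *Suppose that, for some $\Lambda>0$, all $h\in\mathcal M-\mathcal M$ and all $i$,*
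$$\tfrac1{15}\Lambda\|D_1h_1\|_2\le\sqrt{s_i}\,\|h_i\|_2\le\Lambda\|D_1h_1\|_2 .$$
*Let $x$ be an ML-SC signal, let $y=x+e$ with $e\sim\mathcal N(0,\sigma^2I)$, and let $\hat x$ be an ML-SC signal nearest to $y$. Then $\mathbb E\|\hat x-x\|_2^2\le C\sigma^2(d+1)$.*

The hypothesis holds for dictionaries with orthonormal columns, scaled as in Corollary 3.3. The proof is in Appendix A. This estimator involves a combinatorial search, so we now turn to efficient pursuit.

## 4. The Rescaled Pursuit

An informal example explains the design. If $D_2$ is a Fourier matrix, about $s_2\log m_1$ random entries of $\gamma_1$ determine $\gamma_2$ [11]. Only a fraction $s_1/m_1$ of these entries are non-zero, so they can be compressed a second time. This suggests the product law.

In a general model, no pair of layers and no single sampling rate need be adequate. We therefore sample at all dyadic rates at once, and give rarely sampled neurons large weights. Multi-rate sampling and heavy-tailed rescaling are established tools for data streams [12, 13, 14, 15]. The new point is their effect on the null space condition inside an arbitrary subspace $\mathcal C$, which Lemma 4.1 describes.

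### 4.1. The Rescaled Pursuit Algorithm

**Algorithm 1.**

1. *Weights.* Let $J=\lceil\log_2M\rceil$. Independently assign each neuron to at most one of the sets $R_1,\dots,R_J$, choosing $R_j$ with probability $2^{-j}$. Put $w(a)=1+2^j/J$ for $a\in R_j$, and $w(a)=1$ for unassigned neurons. Let $W=\operatorname{diag}(w)$.
2. *Measurements.* Draw $G\in\mathbb R^{n\times M}$ with independent $\mathcal N(0,1/n)$ entries. Observe $y=GW\gamma+e$, where $\|e\|_2\le\varepsilon$.
3. *Pursuit.* Return
$$\hat\gamma\in\arg\min\big\{\|Wz\|_1:\ z\in\mathcal C,\ \|GWz-y\|_2\le\varepsilon\big\}.$$

In the variable $Wz$, this is program (2.1) with Gaussian measurements and dictionaries $W_{i-1}D_iW_i^{-1}$, where $W_i$ is the block of $W$ for layer $i$. The matrices $G$ and $W$ are drawn without knowledge of the dictionaries. Note that $w(a)\ge1$ and $\mathbb Ew(a)=2$.

### 4.2. Theoretical Analysis

Sparsity enters the usual analysis through the inequality $\|u^S\|_1\le\sqrt{|S|}\,\|u^S\|_2$. After rescaling, $|S|$ can be replaced by $\widetilde O(d)$.

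**Lemma 4.1.** *Fix an admissible set $S$ and $0<p<1$. Put*
$$t=\big\lceil8d+8\log\big(2M(J+1)/p\big)\big\rceil,\qquad b=41^2J^3t .$$
*With probability at least $1-p$, all $h\in\mathcal C$ satisfy*
$$\|(Wh)^S\|_1\le\tfrac18\|h\|_1+\sqrt b\,\|(Wh)^S\|_2 .$$

The proof is in Appendix B. We also use the following result of Raskutti, Wainwright and Yu [17, Theorem 1]. With probability at least $1-c'e^{-cn}$,
$$\|u\|_2\le4\|Gu\|_2+36\sqrt{\frac{\log M}{n}}\,\|u\|_1\qquad\text{for all }u\in\mathbb R^M.\tag{4.1}$$

**Theorem 4.2 (Main theorem).** *Consider any ML-SC model, of any depth. Let $0<p<1/3$ and*
$$n\ge C\big(d+\log(M/p)\big)\log^4M .$$
*For each $\gamma\in\mathcal C$, with probability at least $1-3p$, Algorithm 1 satisfies*
$$\|\hat\gamma-\gamma\|_1\le\frac8p\operatorname{tail}(\gamma)+\sqrt n\,\varepsilon$$
*for every noise vector with $\|e\|_2\le\varepsilon$. In particular, if $\gamma\in\mathcal M$ and $\varepsilon=0$, one linear program recovers all layers exactly.*

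*Proof.* Let $S$ attain $\operatorname{tail}(\gamma)$. For large enough $C$, we have $n\ge288^2b\log M$, and (4.1) fails with probability at most $p$. Assume that (4.1) and the conclusion of Lemma 4.1 hold.

Put $h=\hat\gamma-\gamma$ and $u=Wh$. Then $\|h\|_1\le\|u\|_1$ and $\|Gu\|_2\le2\varepsilon$, so
$$\|u^S\|_1\le\tfrac18\|u\|_1+\sqrt b\,\|u\|_2\le\tfrac14\|u\|_1+8\sqrt b\,\varepsilon.\tag{4.2}$$
The inequality $\|W\hat\gamma\|_1\le\|W\gamma\|_1$ gives $\|u\|_1\le2\|u^S\|_1+2\|(W\gamma)^{S^c}\|_1$. Combining the two bounds,
$$\|h\|_1\le\|u\|_1\le4\|(W\gamma)^{S^c}\|_1+32\sqrt b\,\varepsilon.\tag{4.3}$$
By Markov's inequality, $\|(W\gamma)^{S^c}\|_1\le2\operatorname{tail}(\gamma)/p$ except with probability $p$. Finally, $32\sqrt b\le\sqrt n$. ∎

The weights do not hide a large measurement energy, since $\mathbb E\|GW\gamma\|_2\le2\|\gamma\|_1$. With constant probability, the relative $\ell_1$ error for $\gamma\in\mathcal M$ is thus at most $O(\sqrt n)$ times the relative noise.

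Two variants are proved in Appendix B.

**Corollary 4.3.**

1. *(All signals at once.) Let $0<\eta<1$ and $n\ge C(d\log(M/\eta)+\log(M/p))\log^4M$. With probability at least $1-2p$, one draw of $G$ and $W$ gives $\|\hat\gamma-\gamma\|_1\le\eta\|\gamma\|_1+\sqrt n\,\varepsilon$ for all $\gamma\in\mathcal M$.*
2. *(Hidden layers.) Call some layers hidden, and suppose that $\|h^S\|_1\le\frac18\|h\|_1$ for all $h\in\mathcal C$ and all admissible $S$ inside them. Set their weights to one and their columns of $G$ to zero. Then Theorem 4.2 holds with its error bound doubled.*

When all layers but the first are hidden, the observation has the form $y=D_1\gamma_1+e$, and the deeper dictionaries may be overcomplete.

## 5. Optimality

We compare with the best possible method for estimating individual neurons. Let $n^*$ be the least number of noiseless measurements with which some randomized method achieves
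$$\Pr\big(\|\hat\gamma-\gamma\|_{\mathbf s}\le10^{-3}\operatorname{tail}(\gamma)\big)\ge\tfrac34\qquad\text{for each }\gamma\in\mathcal C.\tag{5.1}$$
The method may depend on the dictionaries, choose measurements adaptively, and use unlimited computation. For one layer, (5.1) is the standard $\ell_\infty/\ell_1$ guarantee. It identifies every neuron that stands sufficiently above the model error.

**Theorem 5.1.** *Every ML-SC model satisfies $d\le C(n^*+1)\log M$.*

**Theorem 5.2.** *Given the dictionaries, the sparsity levels and an integer $q\ge\max(d,1)$, one can achieve (5.1) from $O(q^2\log^6M)$ non-adaptive measurements. Both design and decoding take polynomial time. The same holds with $O((1+\kappa^2)\log^6M)$ measurements.*

The proofs are in Appendix C. Together with Theorem 4.2, they give the following comparison.

**Corollary 5.3.** *In every ML-SC model, Algorithm 1 achieves its $\ell_1$ guarantee, for fixed $p$, from $O((n^*+1)\log^5M)$ measurements. Guarantee (5.1) itself is achieved in polynomial time from $O((n^*+1)^2\log^8M)$ measurements.*

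So whenever polylogarithmically many measurements suffice for (5.1), they suffice for an efficient method. The first statement compares two different error criteria, and we do not claim that $d$ is always necessary for $\ell_1$ recovery alone.

Sections 4 and 5 use only the fact that $\mathcal C$ is a subspace. Taking one block and letting $\mathcal C$ be the range of an analysis operator gives the same results for every cosparse analysis model.

## 6. The Benefit of Depth

Let $m=4^\nu$, and index coordinates by $\mathbb F_2^{2\nu}$. Let $F(\xi,z)=(-1)^{\xi\cdot z}/\sqrt m$ be the Walsh–Hadamard matrix, and consider the two-layer model with $D_2=\sqrt{s_2/s_1}\,F$.

For a subspace $V$ of dimension $\nu$ and $z_0,\xi_0\in\mathbb F_2^{2\nu}$, define the *comb*
$$f(z)=m^{-1/4}(-1)^{\xi_0\cdot z}\,\mathbf 1[z\in z_0+V].$$
Both $f$ and $Ff$ have exactly $\sqrt m$ non-zeros, of magnitude $m^{-1/4}$, and $Ff$ is supported on $\xi_0+V^\perp$. These are the analogues of the Dirac combs that attain the uncertainty principle [18]. A *random comb* has independent uniform $V$, $z_0$ and $\xi_0$.

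**Theorem 6.1.**

1. *For $\sqrt m\le s_1,s_2\le m$ and fixed $p$, Theorem 4.2 applies with $n=O((s_1s_2/m)\log^6m)$. Any method that recovers each model signal exactly with positive probability needs $n\ge s_1s_2/(4m)$.*
2. *Let $A$ be any $n\times m$ matrix, and let $f$ be a random comb. With probability at least $1-n/\sqrt m$, there is no non-zero pair $\lambda_1,\lambda_2\ge0$ for which $f$ minimizes $\lambda_1\|Fz\|_1+\lambda_2\|z\|_1$ subject to $Az=Af$.*
3. *Let $B$ be any dictionary with $N$ unit atoms in $\mathbb R^m$, and put $j=\lceil\sqrt{\log_2(4N\sqrt m)}\,\rceil$. There is a comb $f$ such that every $\beta$ with $\|B\beta-f\|_2\le1/2$ satisfies*
$$\|\beta\|_0\|\beta\|_2^2\ge\|\beta\|_1^2\ge2^{-j-3}\sqrt m .$$

The proof is in Appendix D. At $s_1=s_2=\sqrt m$, the Rescaled Pursuit needs $O(\log^6m)$ measurements. To recover all combs, program (2.1) needs $\sqrt m$, whatever the matrix and the layer weights. A better single dictionary does not close the gap: with polynomially many atoms and $\|\beta\|_2=O(1)$, it still needs $m^{1/2-o(1)}$ non-zeros.

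A large gain can also depend on every layer of a deep model. For $k\ge2$, split $\mathbb R^{km}$ into $k$ blocks. Let $U_i$ apply $F$ to block $i$ and fix the others, and take $D_i=U_{i-1}U_i$ for $i\ge2$, with all $s_i=\sqrt m$. Then $\gamma_i=U_iz$ for a common vector $z$.

Each block of $z$ appears in $\gamma$ together with its transform. Hence $\kappa\le k$, and $\widetilde O(k^2)$ measurements suffice. If the sparsity constraint of any one layer $i$ is dropped, the model admits every $\sqrt m$-sparse $z$ supported in block $i$, and $\sqrt m$ measurements become necessary.

## 7. Conclusions

The layers of a sparse model can be far more informative together than separately, and a convex pursuit can use this information. After a random rescaling, the number of measurements is bounded in terms of an effective dimension, which also bounds the cost of entrywise recovery from below. For dense incoherent dictionaries, one layer reduces the cost of the other by a factor equal to its density.

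Three questions remain. First, our efficient methods choose their measurements, and we do not know when the denoising bound of Theorem 3.4 can be reached efficiently. Second, the entrywise bounds leave a gap between $d$ and $d^2$. Third, we have not optimized the constants or logarithms, so the gain at practical dimensions is untested.

## Appendix A. The Effective Dimension

**Proof of Proposition 3.2.** (1) Let $V$ be this subspace. By (3.1), each covering ball meets $V$ in a set of $\ell_1$-diameter at most $2\delta=1/60$. These sets cover the $\ell_1$ unit ball of $V$. Comparing volumes gives $e^d\ge60^{\dim V}$, and $\log60>4$.

(2) Put $Q=120k\max_is_i$. Round the entries of $h\in\mathcal K$ toward zero to multiples of $1/Q$. The error is at most $\delta$ in $\|\cdot\|_{\mathbf s}$. There are at most $(2M+1)^Q$ integer vectors of $\ell_1$ norm at most $Q$.

(3) We use Maurey's empirical method, as in [16]. If $\kappa\le\delta$, then $d=0$, so assume $\kappa>\delta$. By the Hahn–Banach theorem, there are vectors $v_a$ with $\|v_a\|_\infty\le\kappa$ and $\omega(a)h(a)=\langle v_a,h\rangle$ for all $h\in\mathcal C$.

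Each $h\in\mathcal K$ is the mean of a random vector whose values are zero or signed coordinate vectors. Let $\bar h$ be the average of $Q=\lceil2\kappa^2\delta^{-2}\log(4M)\rceil$ independent copies. By Hoeffding's inequality, with positive probability $|\langle v_a,\bar h-h\rangle|\le\delta$ for all $a$. The vectors $(\langle v_a,\bar h\rangle/\omega(a))_a$ are therefore the centres of a cover, and there are at most $(2M+1)^Q$ of them. ∎

**Proof of Theorem 3.4.** Consider the model signals within distance $\rho$ of a given model signal. Their representations differ from its representation by vectors $h$ with
$$\|h\|_1\le\sum_i\sqrt{2s_i}\,\|h_i\|_2\le\sqrt2\,k\Lambda\rho .$$
A scaled copy of the cover of $\mathcal K$ splits them into at most $e^d$ classes. If $h'$ is the difference of two representations in one class, then
$$\sqrt{s_1}\,\|h_1'\|_2\le\sqrt2\,s_1\|h_1'\|_\infty\le4\delta\Lambda\rho .$$
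Thus $\|D_1h_1'\|_2\le60\delta\rho=\rho/2$. By iteration, the model signals within distance $\rho$ of $x$ are covered by $e^{jd}$ balls of radius $2^{-j}\rho$.

Let $Z_\rho$ be the supremum of $\langle e,x'-x\rangle$ over these signals. Dudley's inequality [19] gives $\mathbb EZ_\rho\le C\sigma\rho\sqrt d$. Since $\|\hat x-x\|_2^2\le2\langle e,\hat x-x\rangle$, Gaussian concentration yields
$$\Pr\big(\rho<\|\hat x-x\|_2\le2\rho\big)\le\Pr(Z_{2\rho}\ge\rho^2/2)\le e^{-c\rho^2/\sigma^2}$$
whenever $\rho\ge C\sigma\sqrt{d+1}$. Summing over dyadic values of $\rho$ proves the claim. ∎

## Appendix B. Rescaled Pursuit Analysis

**Proof of Lemma 4.1.** By homogeneity, assume $\|h\|_1=1$. Let $R_0$ be the set of all neurons.

*Step 1: bracketing.* For each centre $z$ of an optimal cover of $\mathcal K$, define two vectors supported in $S$ by
$$g_-(a)=\big(|z(a)|-\delta/\omega(a)\big)_+,\qquad g_+(a)=|z(a)|+\delta/\omega(a)\qquad(a\in S).$$
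If $h$ lies in the ball around $z$, then
$$g_-\le|h|\le g_+\ \text{ on }S,\qquad\|g_+\|_1\le\|g_-\|_1+2\delta.\tag{B.1}$$
Let $\mathcal E$ consist of the non-empty sets $\{a:g_\pm(a)>\theta\}$, over all centres and all $\theta\ge0$. This family does not depend on $W$, and $|\mathcal E|\le2Me^d$.

*Step 2: sampling.* We claim that, with probability at least $1-p$, every $E\in\mathcal E$ satisfies
$$|E\cap R_j|\le t+6\cdot2^{-j}|E|\qquad(1\le j\le J),\tag{B.2}$$
$$|E|\le4\sum_{j=0}^J2^j\min(t,|E\cap R_j|).\tag{B.3}$$
For $j\ge1$, the variable $X=|E\cap R_j|$ is binomial with mean $2^{-j}|E|$. The Chernoff bound $\Pr(X\ge u)\le2^{-u}$, valid for $u\ge6\,\mathbb EX$, shows that each inequality (B.2) fails with probability at most $2^{-t}$.

If $|E|\le2t$, the term $j=0$ proves (B.3). Otherwise choose $j$ with $t<2^{-j}|E|\le2t$, which forces $1\le j\le J$. Except with probability $e^{-t/8}$, we have $|E\cap R_j|\ge t/2$, and then this term proves (B.3). The total failure probability is at most $2M(J+1)e^{d-t/8}\le p$.

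*Step 3: integration.* For a non-negative vector $g$ and a set $R$, the sum of the $t$ largest entries of $g$ in $R$ equals
$$\int_0^\infty\min\big(t,|\{g>\theta\}\cap R|\big)\,d\theta .$$
The sum of its remaining entries in $R$ equals $\int_0^\infty(|\{g>\theta\}\cap R|-t)_+\,d\theta$.

Let $T_j^\pm$ index the $t$ largest entries of $g_\pm$ in $S\cap R_j$, or all of that set if it is smaller. Put $T^+=\bigcup_{j=1}^JT_j^+$ and $T^-=\bigcup_{j=0}^JT_j^-$.

Integrating (B.2) gives $\sum_{a\in R_j\setminus T_j^+}g_+(a)\le6\cdot2^{-j}\|g_+\|_1$. Hence
$$\sum_{a\in S\setminus T^+}w(a)|h(a)|\le\|g_+\|_1+\sum_{j=1}^J\frac{2^j}{J}\cdot6\cdot2^{-j}\|g_+\|_1=7\|g_+\|_1.\tag{B.4}$$
Every neuron satisfies $\sum_{j=0}^J2^j\mathbf 1[a\in R_j]\le Jw(a)$. Integrating (B.3) therefore gives
$$\|g_-\|_1\le4\sum_{j=0}^J2^j\sum_{a\in T_j^-}g_-(a)\le4J\,\|(Wh)^{T^-}\|_1.\tag{B.5}$$
By (B.1), (B.4) and (B.5),
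$$\|(Wh)^S\|_1\le14\delta+\|(Wh)^{T^+}\|_1+28J\,\|(Wh)^{T^-}\|_1 .$$
Both sets lie in $S$, with $|T^+|\le Jt$ and $|T^-|\le2Jt$. By Cauchy–Schwarz, the last two terms sum to at most $41J^{3/2}\sqrt t\,\|(Wh)^S\|_2$. Finally, $14\delta<1/8$. ∎

**Proof of Corollary 4.3.** (1) By (3.1), a difference $h$ of two elements of $\mathcal M$ satisfies $\|h\|_1\le2\|h\|_{\mathbf s}$. So the part of $\mathcal M$ within $\ell_1$ distance $\rho$ of one of its points splits into at most $e^d$ sets of diameter at most $4\delta\rho=\rho/30$. Iterating $L=O(\log(M/\eta))$ times gives an $\eta/(12M)$-net of $\mathcal M\cap\mathcal K$ with at most $e^{dL}$ points, all in $\mathcal M$.

Apply Lemma 4.1 to the support of each net point, with $pe^{-dL}$ in place of $p$. For non-zero $\gamma\in\mathcal M$, let $S$ be the support of the net point nearest to $\gamma/\|\gamma\|_1$. Since $w(a)\le3M$, we have $4\|(W\gamma)^{S^c}\|_1\le\eta\|\gamma\|_1$. The derivation of (4.3) applies to this $S$ and proves the claim.

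(2) Apply Lemma 4.1 to the measured part of $S$, and (4.1) to the measured part of $u$. The hidden part of $S$ contributes at most $\frac18\|u\|_1$. Thus (4.2) holds with $3/8$ in place of $1/4$, which doubles the bound (4.3). ∎

## Appendix C. Optimality

### C.1. The Lower Bound

**Proof of Theorem 5.1.** We use a Gaussian channel argument, following Price and Woodruff [15]. Let $g_1,\dots,g_N$ be a maximal subset of $\mathcal K$ with pairwise $\|\cdot\|_{\mathbf s}$-distances greater than $\delta$. The balls of radius $\delta$ around these points cover $\mathcal K$, so $N\ge e^d$.

Let $\gamma=g_\ell+u$, where $\ell$ is uniform and $u$ is an independent isotropic Gaussian vector on $\mathcal C$ with standard deviation $\rho=10^{-5}M^{-3}$. Then $\mathbb E\|u\|_1\le\rho M$. With probability at least $0.99$, we have $\|u\|_1\le10^{-3}M^{-2}$. In that case $\|u\|_{\mathbf s}\le10^{-3}$, because $\omega(a)\le M^2$, and $\operatorname{tail}(\gamma)\le1.001$.

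A method satisfying (5.1) therefore returns a point within $\delta/2$ of $g_\ell$ with probability at least $0.74$. Such a point identifies $\ell$.

Condition on the internal randomness of the method. We may assume that each measurement vector is a unit vector of $\mathcal C$ orthogonal to the earlier ones. Given the past, each observation is then a function of $\ell$ bounded by $1$, plus independent $\mathcal N(0,\rho^2)$ noise. It carries at most $\frac12\log(1+\rho^{-2})$ nats about $\ell$. Fano's inequality gives
$$0.74\,d\le\log2+\tfrac12n^*\log(1+\rho^{-2}).\qquad∎$$

### C.2. The Entrywise Correction

We first estimate bounded linear functionals by repeated subsampling, in the spirit of [12, 15].

**Lemma C.1.** *For $0<\eta<1$, there are a random matrix $H$ with $O(\eta^{-2}\log^5M)$ rows and a polynomial-time map $Hh\mapsto\tilde h$ such that, for all fixed $h,v\in\mathbb R^M$,*
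$$\Pr\big(|\langle v,\tilde h-h\rangle|>\eta\|v\|_\infty\|h\|_1\big)\le\tfrac14 .$$

*Proof.* Put $L=J+3$ and $Q=\lceil40e^4L/\eta^2\rceil$. Draw a Gaussian matrix $G'$ with $O(QL^2\log M)$ rows. By (4.1), with probability at least $0.99$ every vector $u$ in its kernel satisfies $\|u\|_2\le\|u\|_1/(2L\sqrt Q)$. Condition on such a matrix.

Suppose that $u$ is supported in a known set. From $G'u$, Basis Pursuit restricted to that set returns $\hat u$ with
$$\|\hat u\|_1\le\|u\|_1,\qquad\|\hat u-u\|_2\le\|u\|_1/(L\sqrt Q).$$
Let $\Delta(u)$ keep the $Q$ largest entries of $\hat u$. Cauchy–Schwarz on these entries, and the bound $\|\hat u-\Delta(u)\|_2\le\|\hat u\|_1/\sqrt Q$, give
$$\|u-\Delta(u)\|_1\le(1+1/L)\|u\|_1,\qquad\|u-\Delta(u)\|_2\le2\|u\|_1/\sqrt Q.\tag{C.1}$$

Let $E_0$ contain all neurons, and let $E_{j+1}$ keep each element of $E_j$ independently with probability $1/2$. The measurements are $G'h^{E_j}$ for $0\le j<L$. Define
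$$u_0=h,\qquad z_j=u_j-\Delta(u_j),\qquad u_{j+1}=2z_j^{E_{j+1}},\qquad\tilde h=\sum_{j<L}\Delta(u_j),$$
where $\Delta(u_j)$ is computed on $E_j$. The vector $u_j$ equals $2^jh^{E_j}$ minus a vector already computed, so $G'u_j$ is available. Moreover,
$$h-\tilde h=u_L+\sum_{j<L}(z_j-u_{j+1}).$$
With probability at least $7/8$, the set $E_L$ is empty and $u_L=0$.

Given $E_0,\dots,E_j$, the vector $z_j-u_{j+1}$ is $z_j$ with independent random signs. By (C.1),
$$\mathbb E\big[\|u_{j+1}\|_1^2\mid E_0,\dots,E_j\big]=\|z_j\|_1^2+\|z_j\|_2^2\le(1+4/L)\|u_j\|_1^2 .$$
Thus $\mathbb E\|u_j\|_1^2\le e^4\|h\|_1^2$. The martingale $\sum_{j<L}\langle v,z_j-u_{j+1}\rangle$ has variance at most $4e^4L\|v\|_\infty^2\|h\|_1^2/Q$. By Chebyshev's inequality, its magnitude exceeds $\eta\|v\|_\infty\|h\|_1$ with probability at most $1/10$. The three failure probabilities sum to less than $1/4$. ∎

**Proof of Theorem 5.2.** If $q\ge M$, measure every neuron. Otherwise we select a few neurons to measure directly, using a determinant argument that is classical in the theory of widths [20].

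Having chosen $a_1,\dots,a_j$, let
$$\kappa_j=\max\{\|h\|_{\mathbf s}:h\in\mathcal K,\ h(a_1)=\dots=h(a_j)=0\}.$$
Let $h^{(j+1)}$ attain this maximum at the neuron $a_{j+1}$. Each step takes $M$ linear programs. Stop after choosing $q$ neurons, or earlier if the maximum is zero. Write $T$ for the chosen set and $\kappa_T$ for the final maximum.

Suppose that $\kappa_T>0$. The $q\times q$ matrix with entries $\omega(a_l)h^{(j)}(a_l)$ is triangular, and its diagonal entries have magnitude at least $\kappa_T$. The image of $\mathcal K$ under $h\mapsto(\omega(a)h(a))_{a\in T}$ thus contains a cross-polytope of volume at least $(2\kappa_T)^q/q!$. This image is covered by $e^d$ cubes of side $2\delta$. Hence
$$\kappa_T\le\delta\,e^{d/q}(q!)^{1/q}\le q .$$
In either case, linear programming duality provides vectors $v_a$, computable in polynomial time, with $\|v_a\|_\infty\le q$ and
$$\omega(a)h(a)=\langle v_a,h\rangle\qquad\text{whenever }h\in\mathcal C\text{ and }h^T=0,$$
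where $h^T$ is the restriction of $h$ to $T$.

Measure the neurons in $T$, and run Algorithm 1 with $\varepsilon=0$ and the extra constraint that $z$ agrees with $\gamma$ on $T$. Since $\gamma$ remains feasible, the proof of Theorem 4.2 is unchanged. Taking $p=1/30$, the output $\gamma'$ satisfies $\|\gamma-\gamma'\|_1\le240\operatorname{tail}(\gamma)$ with probability at least $0.9$.

Put $h=\gamma-\gamma'$, which vanishes on $T$. Take $O(\log M)$ independent matrices from Lemma C.1, with $\eta=10^{-3}/(240q)$. They are independent of $h$, and $Hh=H\gamma-H\gamma'$ is available from non-adaptive measurements.

For each $a$, let $\theta_a$ be the median of the resulting values $\langle v_a,\tilde h\rangle$. With probability at least $0.9$, all neurons satisfy $|\theta_a-\omega(a)h(a)|\le\eta q\|h\|_1$. The estimate $\hat\gamma(a)=\gamma'(a)+\theta_a/\omega(a)$ then satisfies (5.1), and uses $O(q^2\log^6M)$ measurements.

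For the last assertion, take $T=\emptyset$ and use $\max(\kappa,1)$ as the bound on $\|v_a\|_\infty$. Proposition 3.2 bounds the cost of Algorithm 1. ∎

## Appendix D. The Benefit of Depth

**Proof of Theorem 6.1.** (1) The upper bound follows from Corollary 3.3 and Theorem 4.2. For the lower bound, fix $V$. Choose $\lfloor s_2/\sqrt m\rfloor$ cosets of $V$ and $\lfloor s_1/\sqrt m\rfloor$ cosets of $V^\perp$, and take one comb for each pair. These combs are orthonormal, and every vector in their span is a valid $\gamma_2$. The span has dimension at least $s_1s_2/(4m)$. Given fewer measurements, a Gaussian vector in it has a conditional distribution without atoms, so exact recovery has probability zero.

(2) We average the subgradient argument of [6] over the combs. Let $P$ be the orthogonal projection onto the row space of $A$. If $f$ is a minimizer, some subgradient $g$ of the objective at $f$ lies in this row space. It satisfies
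$$\langle g,f\rangle=(\lambda_1+\lambda_2)m^{1/4},\qquad\|g\|_2\le(\lambda_1+\lambda_2)\sqrt m .$$
Hence $\|Pf\|_2^2\ge m^{-1/2}$. Averaging over $z_0$ and $\xi_0$ gives $\mathbb Eff^T=I/m$, so $\mathbb E\|Pf\|_2^2\le n/m$. Markov's inequality proves the claim.

(3) Fix $V$, and let $V'$ be a uniform subspace of dimension $\nu$. There are at most $4\cdot2^{j(\nu-j)}$ subspaces of $V$ of dimension $j$, and each lies in $V'$ with probability at most $2^{-\nu j}$. Therefore
$$\Pr\big(\dim(V\cap V')\ge j\big)\le4\cdot2^{-j^2}.$$
Combs built on $V$ and $V'$ have inner product of magnitude at most $|V\cap V'|/\sqrt m$.

Put $\tau^2=2^{j+1}/\sqrt m$. Fix an atom $g$, and let $\pi$ be the probability that a random comb satisfies $|\langle f,g\rangle|\ge\tau$. If $\pi>0$, draw $f$ and $f'$ independently, conditioned on this event. The mean of $\operatorname{sign}(\langle f,g\rangle)f$ has norm at least $\tau$. It follows that
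$$\tau^2\le\mathbb E|\langle f,f'\rangle|\le\frac{2^j}{\sqrt m}+\frac{4\cdot2^{-j^2}}{\pi},$$
and so $\pi\le4\sqrt m\,2^{-j^2-j}<1/N$.

Some comb $f$ thus has correlation less than $\tau$ with every atom. If $\|B\beta-f\|_2\le1/2$, then $\frac12\le\langle f,B\beta\rangle\le\tau\|\beta\|_1$. Squaring gives the second inequality of the claim, and the first is Cauchy–Schwarz. ∎
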